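# How Many Markov Parameters of the Stable Component Does a Linear Controller Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the stable component of a partially observed linear system must be learned before a linear controller can stabilize it. The unstable component is known, minimal and diagonalizable. The stable component has arbitrary order, poles of modulus at most $\rho<1$, and Markov parameters bounded by $L\rho^{s-1}$, with $L$ and $\rho$ known. A deterministic learner reads $j$ of these parameters and returns a linear, possibly time-varying, controller.

For one unstable eigenvalue $\lambda$ and all $L$ above an explicit threshold, the infimum of the worst-case closed-loop rate is exactly $(|\lambda|\rho^{j+1})^{1/(j+2)}$. The least number of parameters that suffices for every $L$ is therefore $\lfloor\log|\lambda|/\log(1/\rho)\rfloor$. For single-input systems with $k$ unstable modes and entropy $h$, this number lies between $h/\log(1/\rho)-k$ and $2h/\log(1/\rho)$. No small-gain assumption is made. Time-invariant controllers, in contrast, need $\Theta(\log L)$ parameters.

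## 1 Introduction

A controller often needs far less than a complete model of its plant. Consider a linear time-invariant (LTI) system in coordinates that separate its $k$ unstable modes from its stable modes:

$$
x_{t+1}=N_1x_t+B_1u_t,\qquad x'_{t+1}=N_2x'_t+B_2u_t,\qquad y_t=C_1x_t+C_2x'_t. \tag{1}
$$

Its transfer function is the sum of an unstable component $F$ and a stable component $\Delta$.

Zhang, Nakahira and Qu [1] estimate $F$ with a number of samples that does not depend on the state dimension. Their algorithm, LTS-P, treats $\Delta$ as model error and stabilizes the plant under a small-gain condition on $\|\Delta\|_{H_\infty}$. They regard this condition as the fundamental limit of the decomposition approach, and leave open how to pass it by learning part of $\Delta$. This raises a quantitative question:

*When the stable component can be arbitrarily large, how much of it has to be learned?*

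**Contribution.** We assume that $F$ is known, minimal and diagonalizable, and that $\Delta$ has a known decay rate $\rho$ and a known amplitude bound $L$. We count the Markov parameters of $\Delta$ that a deterministic learner must read before returning a linear controller.

- A number independent of $L$ and of the state dimension always suffices. For time-invariant controllers, the number needed grows like $\log L$.
- With one unstable eigenvalue $\lambda$, the least such number is exactly $\lfloor\log|\lambda|/\log(1/\rho)\rfloor$. For large $L$ we also find the optimal closed-loop rate at every budget.
- For single-input plants, the least such number is $h/\log(1/\rho)$ up to a factor of two and an additive $k$. Here $h=\sum_{i\le k}\log|\lambda_i|$ is the entropy of the plant. The factor of two disappears when $C_1$ has full column rank.

For example, take $\lambda=2$ and $\rho=0.9$. Six well-chosen Markov parameters suffice for any $L$ and any state dimension. Five do not suffice once $L$ is large.

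The main result is the lower bound. It covers adaptively chosen lags and all causal linear controllers, with no restriction on memory, gain or time variation.

**Related Work.** The result touches four lines of work.

*Learning only the unstable part.* For fully observed systems, Hu, Wierman and Qu [2] use $\tau$-hop control, which acts once every $\tau$ steps. Zhang, Nakahira and Qu [3] analyze it under the sufficient condition $|\lambda_1||\lambda_{k+1}|<1$, which corresponds to budget zero in our formula. These papers and [1] are the closest earlier work. A model-free approach to output feedback appears in [4]. We know of no earlier determination of the number of stable Markov parameters needed.

*Hardness of stabilization.* Statistical lower bounds are proved in [5, 6] for stabilization and in [7] for LQG control. Recent papers study the power and limits of dynamic state feedback for families of plants [8, 9]. Our obstruction persists with exact data and a known unstable component.

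*Periodic control.* Periodic controllers can improve gain margins [10], but time variation does not help against a full $H_\infty$ ball of perturbations [11]. Our controller combines two known ideas: waiting between actions [2, 12], and subtracting a model of the residual dynamics from the output [13].

*Entropy and Lyapunov exponents.* The entropy $h$ also governs the data-rate theorem [14, 15], which counts bits about the state per time step. We count parameters of the plant, each read once. Our lower bound applies Herman's subharmonicity method [16] to a minor of the closed-loop transition matrix.

## 2 Problem Statement

**Notations.** The matrices in (1) are real, with $u_t\in\mathbb R^{d_u}$ and $y_t\in\mathbb R^{d_y}$. Norms are Euclidean or spectral, $\mathbb T$ is the unit circle, and $\dagger$ denotes the pseudo-inverse. The eigenvalues of $N_1$ satisfy $|\lambda_1|\ge\dots\ge|\lambda_k|>1$. The Markov parameter of $\Delta$ at lag $s\ge1$ is the matrix $\Delta_s=C_2N_2^{s-1}B_2$.

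**Plants.** Fix $F=(N_1,B_1,C_1)$ and $\rho\in(0,1)$. The class $\mathcal D(L,\rho)$ consists of all minimal real systems $(N_2,B_2,C_2)$, of any finite order, such that $N_2$ has spectral radius at most $\rho$ and

$$
\|\Delta_s\|\le L\rho^{s-1}\qquad\text{for all }s\ge1.
$$

A decay bound of this kind is also used in [1] to choose the rollout length.

**Controllers.** A *linear controller* is any law $u_t=\sum_{s=0}^tK_{t,s}y_s$ with real matrices $K_{t,s}$. Its *rate* on a plant is

$$
\sup_{x_0,x'_0}\ \limsup_{t\to\infty}\big(\|x_t\|+\|x'_t\|+\|u_t\|\big)^{1/t}.
$$

It *stabilizes* the plant if the rate is below one.

**Learners.** A *learner with budget $j$* is a deterministic procedure that knows $F$, $L$ and $\rho$. It reads $\Delta_s$ exactly at no more than $j$ lags, and each lag may depend on the earlier answers. It then returns a linear controller. Since $F$ is known, reading $\Delta_s$ is equivalent to reading the impulse response of the whole plant at lag $s$.

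**Goal.** Let $\gamma_j(L)$ be the infimum, over learners with budget $j$, of the worst-case rate over $\mathcal D(L,\rho)$. Let $j_*$ be the least $j$ such that, for every $L$, some learner with budget $j$ stabilizes every plant in the class. We seek $\gamma_j(L)$ and $j_*$.

## 3 Algorithm Idea

### 3.1 Cancelling echoes

Take $F(z)=1/(z-\lambda)$, and suppose the controller measures and acts once every $\tau$ steps. Each input pulse then reaches the later measurements through a sequence of echoes in $\Delta$. The $l$-th echo involves one Markov parameter and has size about $L\rho^{l\tau}$.

If we read $j$ parameters, we can subtract the first $j$ echoes. The next one arrives after $j+1$ periods. The measurement error it causes is amplified by $|\lambda|^\tau$ during one more period, and then produces a new pulse. One trip around this loop takes $(j+2)\tau$ steps and has gain about $L(|\lambda|\rho^{j+1})^\tau$. For large $\tau$, the effect of $L$ on the rate becomes negligible.

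### 3.2 Why no linear controller does better

The lower bound tracks a volume. We give $\Delta$ one mode that would cancel the unstable mode if its pole were moved to $\lambda$. We add one correction mode for each lag that was read, so that the learner sees only zeros.

Together with the unstable mode, this makes $j+2$ coordinates. Whatever the controller does, their volume is multiplied by at least $|\lambda|\rho^{j+1}$ per step, in a suitable geometric mean over the phases of the poles.

## 4 Algorithm

The algorithm has a window length $\ell$, a period $\tau\ge2\ell$, and a number $J$ of echoes to cancel. In period $m$ it measures and then acts, using the stacked vectors

$$
Y_m=(y_{m\tau},\dots,y_{m\tau+\ell-1}),\qquad U_m=(u_{m\tau+\ell},\dots,u_{m\tau+2\ell-1}).
$$

All other inputs are zero, and $U_m=0$ for $m<0$. Let $\mathcal O$ stack $C_1,C_1N_1,\dots,C_1N_1^{\ell-1}$, and let $\mathcal C=[N_1^{\ell-1}B_1,\dots,B_1]$. With $X_m=x_{m\tau}$, equation (1) gives

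$$
X_{m+1}=N_1^\tau X_m+N_1^{\tau-2\ell}\mathcal CU_m,\qquad
Y_m=\mathcal OX_m+\sum_{l\ge1}H_lU_{m-l}+Y^0_m. \tag{2}
$$

Here $Y^0_m$ is the free response to $x'_0$. The matrix $H_l$ has blocks $\Delta_{l\tau-\ell+a-b}$ for $0\le a,b<\ell$. It involves $2\ell-1$ lags and satisfies $\|H_l\|\le\ell L\rho^{l\tau-2\ell}$.

**Step 1: Read.** Read the $(2\ell-1)J$ Markov parameters in $H_1,\dots,H_J$.

**Step 2: Subtract.** Form $\tilde Y_m=Y_m-\sum_{l\le J}H_lU_{m-l}$. Then

$$
\tilde Y_m=\mathcal OX_m+E_m,\qquad E_m=\sum_{l>J}H_lU_{m-l}+Y^0_m. \tag{3}
$$

**Step 3: Apply deadbeat feedback.** Feed $\tilde Y$ to a deadbeat controller for the sampled unstable component. When $\mathcal O$ and $\mathcal C$ have rank $k$, we use

$$
U_m=-\Gamma\tilde Y_m,\qquad \Gamma=\mathcal C^\dagger N_1^{2\ell}\mathcal O^\dagger. \tag{4}
$$

For single-input plants, Appendix D gives a second choice with $\ell=1$. Both choices yield a finite-dimensional periodic linear controller.

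## 5 Main Results

All results use the following assumption, which is also in force in the main theorem of [1].

**Assumption 5.1.** The system $(N_1,B_1,C_1)$ is controllable and observable, and $N_1$ is diagonalizable.

Diagonalizing over $\mathbb C$ gives $F(z)=\sum_ic_ib_i/(z-\lambda_i)$, with nonzero columns $c_i$ and nonzero rows $b_i$. As in [1], let $\alpha\le k$ be the least window length for which $\mathcal O$ and $\mathcal C$ both have rank $k$. Define

$$
h=\sum_{i=1}^k\log|\lambda_i|,\qquad \mu_1=\frac{\log|\lambda_1|}{\log(1/\rho)},\qquad \mu=\frac{h}{\log(1/\rho)}.
$$

**Theorem 5.2 (lower bound).** Let $I\subseteq\{1,\dots,k\}$ have $p\ge1$ elements, and let $q$ be the rank of $\{b_i:i\in I\}$. Let $j\ge0$, and suppose that

$$
L\ge2(1+j^2)\sum_{i\in I}\|c_ib_i\|.
$$

For every set $S$ of $j$ lags and every linear controller, there is a $\Delta\in\mathcal D(L,\rho)$ with $\Delta_s=0$ for all $s\in S$ on which the rate is at least

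$$
\gamma_*:=\Big(\rho^{\,p+jq}\prod_{i\in I}|\lambda_i|\Big)^{1/(2p+jq)}.
$$

**Theorem 5.3 (upper bound).** For every $L$, the algorithm of Section 4 has the following guarantees on $\mathcal D(L,\rho)$, for suitable parameters.

(a) For every $J\ge0$ and every $\gamma>(|\lambda_1|\rho^{J+1})^{1/(J+2)}$, it achieves rate at most $\gamma$ with budget $(2\alpha-1)J$.

(b) If $d_u=1$, it stabilizes every plant with budget $\lfloor2\mu-\mu_1\rfloor$. If also $\operatorname{rank}C_1=k$, budget $\lfloor\mu\rfloor$ suffices.

**Corollary 5.4 (the count).**

(a) Suppose $\alpha=1$, as is always the case when $k=1$. For all $j\ge0$ and $L\ge2(1+j^2)\|c_1b_1\|$,

$$
\gamma_j(L)=\big(|\lambda_1|\rho^{j+1}\big)^{1/(j+2)}.
$$

Moreover, $j_*=\lfloor\mu_1\rfloor$.

(b) If $d_u=1$, then $\mu-k<j_*\le2\mu-\mu_1$. If also $\operatorname{rank}C_1=k$, then $\mu-k<j_*\le\mu$.

(c) In general, $\lfloor\mu_1\rfloor\le j_*\le(2\alpha-1)\lfloor\mu_1\rfloor$.

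*Proof.* Run a learner with budget $j$ and answer every query with zero. Enlarge the set of queried lags to a set $S$ of size $j$, and apply Theorem 5.2 to the controller it returns. The resulting plant gives the same answers, so on it the learner returns the same controller and incurs rate at least $\gamma_*$.

For $I=\{1\}$ we have $p=q=1$, and $\gamma_*\ge1$ exactly when $j+1\le\mu_1$. For $d_u=1$ and $I=\{1,\dots,k\}$ we have $q=1$, and $\gamma_*\ge1$ exactly when $j\le\mu-k$. This gives the lower bounds. The upper bounds follow from Theorem 5.3, taking $J=j$ for the rate and $J=\lfloor\mu_1\rfloor$ for the counts in (a) and (c). ∎

**Necessity of time variation.** No budget independent of $L$ is enough for time-invariant controllers.

**Proposition 5.5.** Suppose the learner must return a finite-dimensional LTI controller that internally stabilizes the plant. The least sufficient budget for $\mathcal D(L,\rho)$ is then $\Theta(\log L)$ as $L\to\infty$, with constants depending on $F$ and $\rho$.

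**Relation to the small-gain assumption.** Theorem 5.3 allows $\|\Delta\|_{H_\infty}$ to exceed the margin in [1, Assumption 5.2] by any factor. A larger $L$ moves the chosen lags further out but does not increase their number. In part (a), $\tau=O(\log(2+L))$ suffices when the other parameters are fixed.

**Learning more modes.** The remedy suggested in [1] is to learn the slowest stable modes as well. Theorem 5.2 is unchanged if the plant also contains a known minimal system with poles in $\rho<|z|<1$, since this only adds fixed terms to $G_s$ in (6) below. Hence, when $|\lambda_1|\rho\ge1$ and $L$ is large, knowing every mode of modulus above $\rho$ is insufficient in the worst case.

**Scope.** The count $j_*$ measures the information about $\Delta$ that enters the design. It differs from the sample count of [1], because reaching lag $s$ takes an experiment of length $s$. The lower bound does not cover randomized learners, general linear measurements of $\Delta$, or nonlinear controllers, which can continue to identify the plant while running. For $\alpha>1$, we do not determine $j_*$ exactly in general.

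## 6 Proof Outline

**Proof Structure.** Steps 1–3 prove Theorem 5.2, and Step 4 proves Theorem 5.3. Their details are in Appendices A–D. Proposition 5.5 is proved in Appendix E.

**Step 1.** We construct real plants whose stable components vanish on $S$. The first ingredient is a bounded interpolation scheme with only $j$ frequencies.

**Lemma 6.1.** There are distinct $\omega_1,\dots,\omega_j\in\mathbb T$ and coefficients $A_{m,r}$ with $|A_{m,r}|\le1$ such that the functions $\psi_r(s)=\sum_{m=1}^jA_{m,r}\omega_m^s$ satisfy $\psi_r(s)=\delta_{rs}$ for all $r,s\in S$.

Choose $Q\in\mathbb C^{q\times d_u}$ of full row rank and rows $e_i$ with $b_i=e_iQ$ for $i\in I$. For phases $\zeta=(\zeta_i)_{i\in I}\in\mathbb T^p$ and $\eta\in\mathbb T$, define

$$
g_s=\sum_{i\in I}(\rho\zeta_i)^{s-1}c_ie_i,\qquad
D_s=\Big(-g_s+\sum_{r\in S,\ r\le s}\psi_r(s)(\rho\eta)^{s-r}g_r\Big)Q,\qquad
\Delta_s=D_s+\overline{D_s}. \tag{5}
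$$

The restriction $r\le s$ makes $D_s$ a polynomial in $\zeta$ and $\eta$. On the torus, $\overline{D_s}$ is therefore a polynomial in their reciprocals, and we extend it off the torus by that formula. This is what lets us use real plants without weakening the bound.

**Lemma 6.2.** The sequence (5) vanishes on $S$ and satisfies $\|\Delta_s\|\le L\rho^{s-1}$. It has a real realization of spectral radius $\rho$, which is controllable for almost every $(\zeta,\eta)$.

In complex coordinates, the plant has scalar states $x_i,\xi_i$ for $i\in I$ and states $\chi_m\in\mathbb C^q$ for $1\le m\le j$. When all other states start at zero, these obey

$$
\begin{aligned}
x_{i,t+1}&=\lambda_ix_{i,t}+b_iu_t,\\
\xi_{i,t+1}&=\rho\zeta_i\,\xi_{i,t}+b_iu_t,\\
\chi_{m,t+1}&=\rho\eta\omega_m\,\chi_{m,t}+Qu_t,\\
y_t&=\sum_{i\in I}c_i(x_{i,t}-\xi_{i,t})+\sum_{m=1}^j\tilde c_m\chi_{m,t}+\sum_{s=1}^tG_su_{t-s}.
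\end{aligned}\tag{6}
$$

The entries of $\tilde c_m$ and $G_s$ are Laurent polynomials in $(\zeta,\eta)$ with no positive power of $\eta$. The limit $G_s^\infty$ of $G_s$ as $\eta\to\infty$ has no positive power of any $\zeta_i$.

**Step 2.** Close the loop in (6) with the given controller. Let $\Phi_t$ be the matrix that maps the initial values of these $2p+jq$ states to their values at time $t$, and put $P_t(\zeta,\eta)=\det\Phi_t$.

Let $\pi$ be the following product probability measure on the torus. The phase $\eta$ is uniform, and $1/\zeta_i$ follows the Poisson measure of the unit disk at $\rho/\lambda_i$. The density of $\pi$ is bounded.

**Lemma 6.3.** For every linear controller and every $t\ge1$,

$$
\int\log|P_t|\,d\pi\ \ge\ t(2p+jq)\log\gamma_*.
$$

**Step 3.** We pass from an average at each time to a single plant.

**Lemma 6.4.** On a set of phases of positive measure, $\limsup_t|P_t|^{1/t}\ge\gamma_*^{2p+jq}$.

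**Step 4.** Identify a sequence $(U_m)$ with the formal power series $U(w)=\sum_mU_mw^m$. We call the feedback from $\tilde Y=\mathcal OX+E$ to $U$ *deadbeat* if, for every $X_0$ and every sequence $E$,

$$
U=U^0+ME,\qquad X=X^0+M'E. \tag{7}
$$

Here $M=\sum_lM_lw^l$ and $M'$ are fixed polynomials, and $U^0,X^0$ are polynomials depending on $X_0$.

**Lemma 6.5.** Suppose the feedback is deadbeat, $\gamma>\rho$, and

$$
\Big(\sum_l\|M_l\|\gamma^{-l\tau}\Big)\Big(\ell L\rho^{-2\ell}\sum_{l>J}(\rho/\gamma)^{l\tau}\Big)<1. \tag{8}
$$

Then the algorithm has rate at most $\gamma$ on every plant in the class.

## Appendix A. Proof of Step 1: The Hard Family

**Proof of Lemma 6.1.** There is nothing to prove for $j=0$. Otherwise we use the classical Fekete choice of nodes: take $\omega_1,\dots,\omega_j\in\mathbb T$ maximizing $|\det(\omega_m^s)_{m\le j,\,s\in S}|$. Distinct monomials are linearly independent on $\mathbb T$, so the maximum is positive and the nodes are distinct.

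Define $A_{m,r}$ by inverting this matrix, so that $\sum_mA_{m,r}\omega_m^s=\delta_{rs}$ for $r,s\in S$. By Cramer's rule, $\sum_{r\in S}A_{m,r}\omega^r$ equals the determinant with $\omega_m$ replaced by $\omega$, divided by the original determinant. Its modulus on $\mathbb T$ is at most one. The same bound therefore holds for its Fourier coefficients $A_{m,r}$. ∎

**Proof of Lemma 6.2.** If $s\in S$, the inner sum in (5) equals $g_s$, so $D_s=0$. Since $|\psi_r(s)|\le j$ for all $s$,

$$
\|\Delta_s\|\le2(1+j^2)\rho^{s-1}\sum_{i\in I}\|c_ib_i\|\le L\rho^{s-1}.
$$

Adding and subtracting the terms with $r>s$ in (5) gives

$$
D_s=-\sum_{i\in I}c_i(\rho\zeta_i)^{s-1}b_i+\sum_{m=1}^j\tilde c_m(\rho\eta\omega_m)^{s-1}Q+T_s,
$$

where

$$
\tilde c_m=\omega_m\sum_{r\in S}A_{m,r}(\rho\eta)^{1-r}g_r,\qquad
T_s=-\sum_{r\in S,\ r>s}\psi_r(s)(\rho\eta)^{s-r}g_rQ.
$$

The sequence $T_s$ has finite support. We realize $\Delta$ by the states $\xi_i$ and $\chi_m$, their conjugate copies, and a minimal real nilpotent realization of $T_s+\overline{T_s}$. Passing to real and imaginary parts gives a real realization of spectral radius $\rho$.

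For almost every choice of phases, the poles $\rho\zeta_i$ and $\rho\eta\omega_m$ and their conjugates are all distinct. Each block is controllable, because $b_i\ne0$ and $Q$ has full row rank. Blocks with disjoint spectra are jointly controllable, so the realization is controllable.

After complexification, the conjugate copies are independent coordinates. Start them, the nilpotent block and the unstable modes outside $I$ at zero. Their combined contribution to the output is the convolution in (6), with

$$
G_s=\sum_{i\notin I}c_i\lambda_i^{s-1}b_i+\overline{D_s}+T_s.
$$

The first term is constant in the phases. The second is a polynomial in their reciprocals. The third contains only strictly negative powers of $\eta$, so it vanishes as $\eta\to\infty$. Finally, $\tilde c_m$ has no positive power of $\eta$ because $r\ge1$. ∎

## Appendix B. Proof of Step 2: The Volume Bound

**Proof of Lemma 6.3.** Fix $t\ge1$. List the variables in causal order: the states of (6) at time $0$, then $y_0$, then $u_0$, then the states at time $1$, and so on up to the states at time $t$.

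The initial conditions, equations (6) and the controller equations form a linear system in these variables. Its matrix $V$ is unit lower triangular. The matrix $\Phi_t$ is the submatrix of $V^{-1}$ whose rows are the final states and whose columns are the initial states. Since $\det V=1$, Jacobi's complementary minor identity gives

$$
P_t=\pm\det W,
$$

where $W$ is $V$ with the initial-state rows and the final-state columns deleted.

*The leading coefficient in $\eta$.* By Lemma 6.2, positive powers of $\eta$ occur in $W$ only in the entries $-\rho\eta\omega_m$ that link a coordinate of $\chi_{m,s}$ to the same coordinate of $\chi_{m,s+1}$. There are $jqt$ such entries. They lie in distinct rows and columns, and they exhaust the $\chi$-rows and $\chi$-columns of $W$.

Thus $P_t$ has no power of $\eta$ above $jqt$. The coefficient of $\eta^{jqt}$ is

$$
\pm\prod_{m=1}^j(\rho\omega_m)^{qt}\;P^0_t(\zeta).
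$$

Here $P^0_t$ is the determinant defined like $P_t$, but for system (6) with the states $\chi_m$ removed and $G_s$ replaced by $G_s^\infty$. Jensen's inequality, applied to $\eta^{-jqt}P_t$ as a polynomial in $1/\eta$, gives for each $\zeta$

$$
\frac1{2\pi}\int_0^{2\pi}\log|P_t(\zeta,e^{\mathrm i\theta})|\,d\theta\ \ge\ jqt\log\rho+\log|P^0_t(\zeta)|. \tag{9}
$$

*The degree in $\zeta_i$.* In the matrix $W$ of the reduced system, positive powers of $\zeta_i$ occur only in the $t$ entries $-\rho\zeta_i$. Hence $P^0_t(\zeta)\prod_{i\in I}\zeta_i^{-t}$ is a polynomial in the variables $1/\zeta_i$.

*A value that no controller can change.* Evaluate the reduced system at $\zeta_i=\lambda_i/\rho$ for all $i\in I$. The differences $d_i=x_i-\xi_i$ then satisfy $d_{i,s+1}=\lambda_id_{i,s}$, whatever the input.

Suppose all $d_{i,0}$ are zero. The output then consists only of the strictly causal convolution with $G^\infty$. By induction and the linearity of the controller, $y$ and $u$ vanish identically, so $\xi_{i,t}=\lambda_i^t\xi_{i,0}$.

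In the coordinates $(d,\xi)$, the transition matrix is therefore block triangular, and both diagonal blocks equal $\operatorname{diag}(\lambda_i^t)_{i\in I}$. At this point

$$
P^0_t=\prod_{i\in I}\lambda_i^{2t}.
$$

*Averaging.* The logarithm of the modulus of a polynomial is subharmonic in each variable. Apply the Poisson inequality to $P^0_t\prod_i\zeta_i^{-t}$ in each variable $1/\zeta_i$ in turn, at the point $\rho/\lambda_i$. This gives

$$
\int\log|P^0_t|\,d\pi\ \ge\ \log\prod_{i\in I}\Big|\lambda_i^{2t}\Big(\frac{\rho}{\lambda_i}\Big)^t\Big|=t\sum_{i\in I}\log(\rho|\lambda_i|).
$$

Integrating (9) over $\zeta$ and substituting this bound proves the lemma. ∎

## Appendix C. Proof of Step 3: A Single Hard Plant

We use Mahler's inequality [17]. If a nonzero polynomial $P$ has degree $n_l$ in its $l$-th variable, and $\sigma$ is the uniform probability measure on the torus, then

$$
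\log\|P\|_\infty\le\int\log|P|\,d\sigma+\log2\sum_ln_l.
$$

Here $\|P\|_\infty$ is the maximum of $|P|$ on the torus.

**Proof of Lemma 6.4.** Put $s_*=\max(S\cup\{1\})$. The exponents in $\tilde c_m$ have modulus at most $s_*$, and those in $G_s$ have modulus at most $s+s_*$. By induction in (6), all exponents in $\Phi_t$ have modulus at most $(2s_*+2)t$. After multiplication by a monomial, $P_t$ is thus a polynomial of degree $O(t)$ in each variable. It is nonzero by Lemma 6.3.

The function $\log(\|P_t\|_\infty/|P_t|)$ is nonnegative, and its $\sigma$-integral is $O(t)$ by Mahler's inequality. Since $\pi$ has bounded density, its $\pi$-integral is also $O(t)$. Consequently the functions

$$
\varphi_t=\frac1t\Big(\log|P_t|-\int\log|P_t|\,d\pi\Big)
$$

are uniformly bounded above and have $\pi$-mean zero.

The reverse Fatou lemma gives $\int\limsup_t\varphi_t\,d\pi\ge0$. Hence $\limsup_t\varphi_t\ge0$ on a set of positive measure. On that set, Lemma 6.3 gives the claim. ∎

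**Proof of Theorem 5.2.** Choose phases in the set of Lemma 6.4 for which the realization in Lemma 6.2 is controllable. Note that $\gamma_*>\rho$, since each $|\lambda_i|>\rho$.

Suppose every real initial state gives $\limsup_t(\|x_t\|+\|u_t\|)^{1/t}<\gamma_*$. Applying this to a basis of initial states, we find $\gamma\in(\rho,\gamma_*)$ such that $x_t$ and $u_t$ are $O(\gamma^t)$ for every real or complex initial state.

The states $\xi_i$ and $\chi_m$ are driven by $u$ and have poles of modulus $\rho$, so they too are $O(\gamma^t)$. Then $|P_t|=O(\gamma^{(2p+jq)t})$, which contradicts Lemma 6.4. Some real initial state therefore gives $\limsup_t(\|x_t\|+\|u_t\|)^{1/t}\ge\gamma_*$.

Finally, remove the unobservable part of the stable realization. This does not change $x_t$, $y_t$ or $u_t$. The resulting stable system is minimal, belongs to $\mathcal D(L,\rho)$, and has $\Delta_s=0$ on $S$. ∎

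## Appendix D. Proof of Step 4: The Upper Bounds

**Proof of Lemma 6.5.** Let $\theta<1$ be the left side of (8), and put $a_m=\max_{l\le m}\gamma^{-l\tau}\|U_l\|$. Since $\gamma>\rho$, we have $Y^0_m=O(\gamma^{m\tau})$. Equations (3) and (7), with the bound on $\|H_l\|$, give $a_m\le c+\theta a_m$ for a constant $c$ independent of $m$.

Hence $U_m=O(\gamma^{m\tau})$. By (3) and (7), the same holds for $E_m$ and $X_m$. The period is fixed, so $u_t$ and $x_t$ are $O(\gamma^t)$. So is $x'_t$, because $N_2$ has spectral radius below $\gamma$. ∎

In the rest of this appendix, $\lesssim$ hides constants independent of $\tau$, $L$ and the stable component.

**Proof of Theorem 5.3(a).** Take $\ell=\alpha$ and the feedback (4). Since $\mathcal C\mathcal C^\dagger=\mathcal O^\dagger\mathcal O=I_k$, equations (2) and (3) give

$$
X_{m+1}=-N_1^\tau\mathcal O^\dagger E_m,\qquad
U_{m+1}=-\Gamma E_{m+1}+\Gamma\mathcal ON_1^\tau\mathcal O^\dagger E_m.
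$$

The feedback is thus deadbeat, with $M=M_0+M_1w$, $\|M_0\|\lesssim1$ and $\|M_1\|\lesssim|\lambda_1|^\tau$. The hypothesis on $\gamma$ implies $\gamma>\rho$. The left side of (8) is

$$
\lesssim L\Big(\frac\rho\gamma\Big)^{(J+1)\tau}+L\Big(\frac{|\lambda_1|\rho^{J+1}}{\gamma^{J+2}}\Big)^\tau.
$$

Both terms decay geometrically in $\tau$. Lemma 6.5 therefore applies for some $\tau=O(\log(2+L))$. ∎

**Proof of Theorem 5.3(b).** Take $\ell=1$, so that the budget is $J$. Since $d_u=1$, Assumption 5.1 makes the $\lambda_i$ distinct. Define

$$
\Lambda_i=\lambda_i^\tau,\quad w_i=\frac1{\Lambda_i},\quad \beta_i=\frac{b_i}{\lambda_i^2},\quad
f(w)=\prod_{i=1}^k(1-\Lambda_iw),\quad f_i(w)=\frac{f(w)}{1-\Lambda_iw}.
$$

*Choice of the period.* By simultaneous Dirichlet approximation, there is an unbounded sequence of periods along which $(\lambda_l/\lambda_i)^{\tau-1}\to1$ for all pairs with $|\lambda_l|=|\lambda_i|$. For such pairs with $l\ne i$, the ratio $\Lambda_l/\Lambda_i$ tends to $\lambda_l/\lambda_i\ne1$. For all other pairs it tends to $0$ or $\infty$. For large $\tau$ in this sequence, the $w_i$ are distinct and

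$$
|f_i(w_i)|=\prod_{l\ne i}|1-\Lambda_l/\Lambda_i|\ \gtrsim\ |\Lambda_1/\Lambda_i|\ \ge\ 1. \tag{10}
$$

*The feedback.* In modal coordinates, (2) reads

$$
X_i(w)=\frac{X_{i,0}+\Lambda_i\beta_iwU(w)}{1-\Lambda_iw}. \tag{11}
$$

Thus $\tilde Y=(\nu U+\nu^0)/f+E$, where

$$
\nu=\sum_ic_i\beta_i\Lambda_iwf_i,\qquad \nu^0=\sum_ic_iX_{i,0}f_i.
$$

Let $\kappa(w)$ be a real row polynomial satisfying

$$
\kappa(w_i)\nu(w_i)=-1\qquad(1\le i\le k). \tag{12}
$$

Then $d=(1+\kappa\nu)/f$ is a real polynomial with $d(0)=1$, and $dU=\kappa\tilde Y$ defines a causal feedback. Multiplying this equation by $f$ gives

$$
U=\kappa\nu^0+f\kappa E.
$$

Since $\nu^0(w_i)=\nu(w_i)X_{i,0}/\beta_i$, the polynomial $X_{i,0}+\Lambda_i\beta_iw\kappa\nu^0$ vanishes at $w_i$. So does $f$. The denominator in (11) therefore cancels, and the feedback is deadbeat with $M=f\kappa$.

*The size of $\kappa$.* Write $\|\cdot\|_1$ for the sum of the norms of the coefficients. Then $\|f\|_1\lesssim e^{h\tau}$ and $\|f_i\|_1\lesssim e^{h\tau}/|\Lambda_i|$. Also $\nu(w_i)=c_i\beta_if_i(w_i)$.

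It suffices to solve (12) over $\mathbb C$. Indeed, $\nu$ is real and the $w_i$ are closed under conjugation, so taking the real parts of the coefficients of $\kappa$ preserves (12).

If $\operatorname{rank}C_1=k$, the $c_i$ are linearly independent. By (10), equation (12) then has a constant solution with $\|\kappa\|\lesssim1$. In this case $\|M\|_1\lesssim e^{h\tau}$.

In general, fix a real row $v$ with $vc_i\ne0$ for all $i$, and take

$$
\kappa(w)=-\sum_{i=1}^k\frac{f_i(w)}{\beta_i\,f_i(w_i)^2\,vc_i}\;v.
$$

This satisfies (12). By (10), $\|\kappa\|_1\lesssim e^{h\tau}/|\Lambda_1|$, so $\|M\|_1\lesssim(e^{2h}/|\lambda_1|)^\tau$.

*Conclusion.* Take $\gamma=2^{-1/\tau}$, which lies in $(\rho,1)$ for large $\tau$. Since $\deg M\le2k-1$, the left side of (8) is $\lesssim L\|M\|_1\rho^{(J+1)\tau}$ for large $\tau$. Along our sequence of periods, this tends to zero if $J+1>\mu$ in the first case, and if $J+1>2\mu-\mu_1$ in the second. Lemma 6.5 completes the proof. ∎

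## Appendix E. Time-Invariant Controllers

**Proof of Proposition 5.5.** For the upper bound, fix an LTI controller $K_0$ that internally stabilizes $F$. Read the first $j$ lags and subtract their contribution from the output before applying $K_0$. The remaining perturbation has $H_\infty$ norm at most $L\rho^j/(1-\rho)$. By the small-gain theorem, $j=O(\log L)$ suffices.

For the lower bound, answer all $j$ queries with zero, and let $K$ be the returned controller. Some lag $s\le j+1$ was not read. Put $T=L\rho^{s-1}$. Then $K$ must internally stabilize $F+\theta z^{-s}\mathbf e_a\mathbf e_b^\top$ for every real $\theta\in[-T,T]$ and all coordinate vectors $\mathbf e_a,\mathbf e_b$.

Taking $\theta=0$ shows that $M=K(I-FK)^{-1}$ and $F+FMF$ are stable. The other values of $\theta$ show that $1-\theta z^{-s}M_{ba}(z)\ne0$ for $|z|>1$. Thus $Tz^{-s}M_{ba}$ is analytic outside the unit disk, vanishes at infinity, and omits the rays $(-\infty,-1]$ and $[1,\infty)$.

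The map $w\mapsto2w/(1+w^2)$ takes the unit disk conformally onto the complement of these rays. The Schwarz lemma therefore gives

$$
|Tz^{-s}M_{ba}(z)|\le\frac{2|z|}{|z|^2-1}\qquad(|z|>1).
$$

Fix a small circle around $\lambda_1$ that lies outside the unit disk and encloses no other pole of $F$. On this circle, $\|M(z)\|\le c^{\,j+1}/L$ for some $c>1$ depending only on $F$ and $\rho$.

Since $F+FMF$ is stable, the contour integrals satisfy $\oint FMF\,dz=-\oint F\,dz$. The right side is nonzero because $F$ is minimal and $N_1$ is diagonalizable. Hence $c^{\,j+1}/L$ is bounded below by a positive constant, and $j=\Omega(\log L)$. ∎
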